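# Learning from mistakes: Pivotal edge selection for independent cascades without correlation decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cascades are needed to learn a network on $n$ nodes in the discrete-time independent cascade model, with no correlation decay, incoherence or restricted eigenvalue condition. Suppose that every node resists all its parents with probability at least $\gamma$, and that a cascade can reach $u$ without passing through $v$ with probability $q$. Then order $(\log n)/(q\gamma^2\varepsilon^2)$ cascades are necessary to detect an edge $(u,v)$ of weight $\varepsilon$, and they suffice in polynomial time up to a factor $\log^2(1/\gamma)$. Our estimator runs Winnow to guess when $u$ is infected and keeps only the steps at which the guess is wrong. These steps are balanced with respect to all the other nodes, which yields finite-sample confidence intervals for every edge, whatever the degrees and the choice of seeds.

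## 1 Introduction

### 1.1 Setting

Network inference seeks the hidden graph along which a disease, a rumour or a product spreads. One records when each individual is infected, but not by whom. An outbreak, called a cascade, may infect many individuals at once, and each of them is a possible cause of the infections that follow. The larger the outbreak, the more edges it tests, and the more their effects are confounded.

The standard description is the independent cascade model (Kempe et al., 2003). Each ordered pair $(u,v)$ of distinct nodes among $n$ has an unknown transmission probability $p_{uv}\in[0,1)$, and $u$ is a parent of $v$ if $p_{uv}>0$. A set of seeds is infected at step $0$. A node $u$ infected at step $t$ makes one attempt on each healthy node $v$. The attempt succeeds with probability $p_{uv}$, independently of everything else, and $v$ is then infected at step $t+1$.

Equivalently, each pair is open with probability $p_{uv}$, and the infection time $T_v\in\{0,\dots,n-1,\infty\}$ is the length of a shortest open path from a seed to $v$. From the infection times in $m$ cascades, we wish to recover
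$$\mathcal E=\{(u,v):p_{uv}>0\}.$$

### 1.2 Cascades as a hazard model

Define the weights $\theta_{uv}=-\log(1-p_{uv})$ and the activity indicators $X_u(t)=\mathbf 1\{T_u=t\}$. Given the cascade up to step $t$, the healthy nodes are infected independently, with
$$
{\rm pr}(T_v=t+1\mid\text{steps }0,\dots,t)=f\Bigl\{\sum_u\theta_{uv}X_u(t)\Bigr\},\qquad f(\eta)=1-e^{-\eta}. \tag{1}
$$
Finding the parents of $v$ is therefore variable selection in a discrete-time hazard regression. Its covariates are produced by the unknown network itself.

### 1.3 Edge selection from cascades

Existing guarantees come from three approaches.

The first maximizes the likelihood of (1). Netrapalli and Sanghavi (2012) show that the $d$ parents of a node are found once it has been infected $O(d^2\log n)$ times, with a constant that deteriorates as the weakest edge vanishes. They also prove a lower bound of order $d\log n$. Their analysis assumes independent seeds and *correlation decay*, namely $\sum_up_{uv}\le1-\gamma_0$ for all $v$ and some $\gamma_0>0$. Each seed then leads to a bounded number of infections on average, so that large outbreaks are excluded.

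The second adds an $\ell_1$ penalty. Pouget-Abadie and Horel (2015) obtain recovery from $O(d\log n)$ measurements under a restricted eigenvalue condition, and leave confidence intervals as an open question. In continuous time, Daneshmand et al. (2014) need $O(d^3\log n)$ cascades under an incoherence condition. Both conditions concern the Hessian of the likelihood, which depends on the unknown network, and the constants in the bounds depend on it too.

The third uses only the beginning of each cascade, where confounding is mild. Examples are the First-Edge algorithm of Abrahao et al. (2013) and the one-step estimator of Chen et al. (2021). An edge is then tested only when its tail is a seed. With a few seeds per cascade this requires at least order $n$ cascades, however far they spread. The bounds of Hoffmann and Caramanis (2019) for noisy cascades also grow at least linearly in $n$. Abrahao et al. (2013) do exploit whole cascades, of which they need $O(d^9\log^2d\,\log n)$, but in a continuous-time model with equal rates in which every node is infected.

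This leaves open the number of cascades required by (1) when outbreaks are large. There are two obstacles. The covariates may be strongly correlated, in a way that the observer neither knows nor controls. Moreover, the usual prediction bounds that hold for all covariates have squared error of order $m^{-1/2}$. Converting them into accuracy $\varepsilon$ for a coefficient, as Klivans and Meka (2017) do for graphical models, costs $\varepsilon^{-4}$ observations.

We make three contributions. First, we construct simultaneous confidence intervals for all the weights, valid in finite samples and for any choice of seeds. Second, we show that the resulting selection rule needs a number of cascades proportional to $\varepsilon^{-2}\log n$, with no bound on the degrees. Finally, we prove a matching lower bound. For weights of order $1/d$, it shows that $d^2\log n$ infections can be necessary once correlation decay fails.

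### 1.4 Notation and seeding patterns

We work under two conditions.

**Assumption 1.** For a known $\lambda\ge1$, every node $v$ satisfies $\sum_u\theta_{uv}\le\lambda$.

**Assumption 2.** Cascade $i$ is observed at steps $0,\dots,\tau_i$, with $\tau_i\le n$. Its seeds and its censoring time $\tau_i$ are chosen before it starts, and may depend arbitrarily on the earlier cascades. Its open edges are drawn independently of these choices and of the earlier cascades.

We write $\gamma=e^{-\lambda}$. Assumption 1 says that a node resists all its parents with probability $\prod_u(1-p_{uv})\ge\gamma$. Correlation decay implies it with $\gamma=\min(\gamma_0,1/e)$. It also holds, with $\lambda=2c$, when each node has $d$ parents with $p_{uv}=c/d\le1/2$ for any $c\ge1$, which allows supercritical outbreaks. A cascade is *complete* if $\tau_i=n$.

Two nodes that are always seeded together cannot be told apart, so we distinguish two seeding patterns.

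- (i) *Diffuse seeding.* Each node is a seed with probability at most $1/2$, given the status of the other nodes, the censoring time and the earlier cascades. Independent seeding with probabilities at most $1/2$ is the main example. We set $t_0=0$.
- (ii) *Arbitrary seeding.* This covers a single source, a fixed set, or seeds chosen by an adversary. We set $t_0=1$, so that our guarantees count only infections by transmission.

For identically distributed cascades, let $T_u^{-v}$ be the infection time of $u$ when $v$ is deleted from the network, and put
$$
\pi_v={\rm pr}(T_v<\infty),\qquad q_{uv}={\rm pr}(T_v>0,\ t_0\le T_u^{-v}<\infty). \tag{2}
$$
Deleting $v$ is necessary here: if every open path to $u$ passes through $v$, the edge $(u,v)$ has no effect on the cascade. Lastly, the number of observed *escapes* of $v$ from $u$ is
$$
N_{uv}=\#\{i:\ t_0\le T_u<\tau_i\ \text{and}\ T_v>T_u+1\ \text{in cascade } i\}.
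$$

## 2 Pivotal selection for independent cascades

We seek a selection threshold that is pivotal, as for the square-root lasso (Belloni et al., 2011), meaning that it involves no unknown nuisance parameter. For the edge $(u,v)$, the nuisance consists of all the other weights and of the rules for seeding and censoring.

### 2.1 The estimator

Fix $(u,v)$. A *trial* is a step $t<\tau_i$ of a cascade $i$ at which $T_u\ge t$ and $T_v>t$. List the trials as $k=1,\dots,K$, by cascade and then by step. For each of them record
$$
a_k=X_u(t),\qquad x_k=\bigl(1,\{X_j(t)\}_{j\ne u,v}\bigr)\in\{0,1\}^D,\qquad y_k=X_v(t+1),
$$
where $D=n-1$, and write $z_k=(a_k,x_k)$.

The procedure has a step size $\rho$ and maintains two vectors, starting from $U_0=0\in\mathbb R^D$ and $S_0=0\in\mathbb R^{D+1}$. At trial $k$ it first guesses $a_k$ and records the signed mistake:
$$
\hat a_k=\mathbf 1\Bigl\{\sum_jx_{kj}\sinh(\rho U_{k-1,j})>0\Bigr\},\qquad r_k=a_k-\hat a_k. \tag{3}
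$$
It then computes a pilot hazard in $[0,\lambda]$, with the corresponding slope and residual:
$$
\hat\eta_k=\lambda\,\frac{\sum_jz_{kj}\exp(\rho S_{k-1,j})}{1+\sum_j\exp(\rho S_{k-1,j})},\qquad w_k=f'(\hat\eta_k),\qquad e_k=y_k-f(\hat\eta_k). \tag{4}
$$
Finally it updates
$$
U_k=U_{k-1}+r_kw_kx_k,\qquad S_k=S_{k-1}+|r_k|e_kz_k. \tag{5}
$$
A correct guess changes nothing. After the last trial, the estimator is
$$
\hat\theta_{uv}=\frac1{I_{uv}}\sum_kr_k(w_k\hat\eta_k+e_k),\qquad I_{uv}=\sum_{k:\,r_k=1}w_k, \tag{6}
$$
with $\hat\theta_{uv}=0$ if $I_{uv}=0$.

In words, (6) compares the retained trials in which $u$ is active with those in which it is not. The vector $U_k$ measures how much the other nodes differ between the two groups. A positive sum in (3) indicates that the currently active nodes are over-represented in the first group, and the trial is then retained only if it belongs to the second.

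A trial touches only the nonzero coordinates of $z_k$, and the denominator in (4) can be updated incrementally. Since each node is active at most once per cascade, a pair costs $O(mn)$ operations and the whole network $O(mn^3)$.

The components of the procedure are classical. Rule (3) is the balanced form of Winnow (Littlestone, 1988; Grove et al., 2001), which we analyse with the hyperbolic cosine potential of Spencer (1977). Choosing forecasts so that their errors are nearly orthogonal to given features is the principle of defensive forecasting (Vovk et al., 2005). The pilot (4) is an exponentiated gradient iterate (Kivinen and Warmuth, 1997), used as in the Sparsitron of Klivans and Meka (2017).

The closest statistical methods correct a pilot fit with balancing weights (Zhang and Zhang, 2014; Athey et al., 2018), bound the remaining bias through a known norm (Armstrong et al., 2020), or build the weights online for linear models (Deshpande et al., 2018, 2023). The additional point here is that the mistakes of Winnow supply such weights for every sequence of covariates, and that the randomness of transmission forces these mistakes to be frequent.

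### 2.2 Confidence intervals and pivotality

For a level $\alpha\in(0,1)$, let $\ell=\log(7n^2/\alpha)$ and define
$$
R_{uv}=\lambda\Bigl(27\rho+\frac{6\ell}{\rho I_{uv}}\Bigr),\qquad \hat{\mathcal E}=\{(u,v):\hat\theta_{uv}>R_{uv}\}, \tag{7}
$$
with $R_{uv}=\infty$ if $I_{uv}=0$. We have not optimized the numerical constants.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\rho\le1/(100\lambda)$. With probability at least $1-6\alpha/7$, simultaneously for all pairs $(u,v)$:*

*(i) $|\hat\theta_{uv}-\theta_{uv}|\le R_{uv}$, and in particular $\hat{\mathcal E}\subseteq\mathcal E$;*

*(ii) $R_{uv}\le30\lambda\rho$ whenever $N_{uv}\ge40\ell/(\gamma\rho^2)$.*

The proof is in Appendices A and B. For part (i), the error of (6) splits into a term that is linear in the other weights, a quadratic remainder and a martingale. Balance controls the first term. The second is bounded by the prediction error of the pilot, with no square root taken, and this is what avoids the rate $\varepsilon^{-4}$. For part (ii), a healthy node stays healthy with probability at least $\gamma$ whatever the others do, so that no rule can guess its infections without making mistakes.

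**Remark 1.** The step size need not be tuned. Run the procedure with $\rho=2^{-j}/(100\lambda)$ for $j=0,\dots,\lceil\log_2m\rceil$, divide $\alpha$ by the number of runs, and keep the shortest interval for each pair. If $N_{uv}\ge4\times10^5\lambda^2\ell/\gamma$, one of these step sizes lies in $[\rho_*,2\rho_*]$, where $\rho_*=\{40\ell/(\gamma N_{uv})\}^{1/2}$. Theorem 1 then gives
$$
N_{uv}^{1/2}\,|\hat\theta_{uv}-\theta_{uv}|\le380\,\lambda\,(\ell/\gamma)^{1/2}.
$$
Given $\lambda$, the rest of the network, the seeds and the censoring thus enter only through the square root of an observed count.

### 2.3 Number of cascades

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $m$ independent and identically distributed complete cascades. Let $\varepsilon\in(0,1]$ and $\rho=\varepsilon/(100\lambda)$. With probability at least $1-\alpha$, we have $\hat{\mathcal E}\subseteq\mathcal E$, and every pair satisfying*
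$$
m\,q_{uv}\ \ge\ 7\times10^5\ \frac{\lambda^2\log(7n^2/\alpha)}{\gamma^2\varepsilon^2} \tag{8}
$$
*has $|\hat\theta_{uv}-\theta_{uv}|\le0.3\,\varepsilon$ and belongs to $\hat{\mathcal E}$ if $\theta_{uv}\ge\varepsilon$.*

Appendix B contains the proof. The guarantee is local: edges that are weak or rarely tested may be missed, but they do not affect the guarantee for the others.

*Exact recovery.* If every edge has $\theta_{uv}\ge\varepsilon$ and $q_{uv}\ge q$, then $\hat{\mathcal E}=\mathcal E$ with $O\{\lambda^2\log(n/\alpha)/(q\gamma^2\varepsilon^2)\}$ cascades. When $q$, $\gamma$ and $\varepsilon$ are constants, this is $O(\log n)$ even with one seed per cascade.

*Undirected networks.* Suppose that the seeding is diffuse, and that $\theta_{uv}$ and $\theta_{vu}$ are either both zero or both at least $\varepsilon$. Declare $u$ and $v$ adjacent if either direction is selected. We claim that
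$$q_{uv}+q_{vu}\ge\pi_v/2.$$
Indeed, suppose that $v$ is infected. If exactly one of $u,v$ is a seed, one of the two events defining $q_{uv}$ and $q_{vu}$ occurs. If neither is a seed, the same holds by following an open path to $v$ until its first visit to $\{u,v\}$. Both are seeds with probability at most $\pi_v/2$, which proves the claim.

Hence the neighbourhood of $v$ is recovered once its expected number of infections $m\pi_v$ is four times the right-hand side of (8). For fixed $\lambda$ and $\varepsilon$ of order $1/d$, this is $O(d^2\log n)$ infections, without correlation decay and with no further dependence on the weakest edge.

## 3 Optimality and extensions

### 3.1 A matching lower bound

**Theorem 3.** *Let $\lambda\ge3$, $\varepsilon\in(0,1]$, $\alpha\le1/4$ and $n\ge(\gamma^2\varepsilon)^{-4}$. There is a family of directed networks satisfying Assumption 1, with all nonzero weights at least $\varepsilon$, and with two distinguished nodes $h$ and $v$. The networks differ only in the parents of $v$, which has $d=\lfloor\lambda/\varepsilon\rfloor$ parents of weight $\varepsilon$. Suppose that either*

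*(i) every node is seeded independently with a common probability $\sigma\in(0,1/n]$, or*

*(ii) only $h$ is seeded, with any probability in $(0,1/2]$.*

*Then $\pi_v$ and $q=q_{uv}$ are the same for every network in the family and every parent $u$ of $v$. Any procedure that finds the parents of $v$ from $m$ independent complete cascades, with probability at least $1-\alpha$ for each network, satisfies*
$$
m\,\min(q,\pi_v)\ \ge\ \frac{\log(n/\alpha)}{3072\,\gamma^2\varepsilon^2}.
$$

The proof, in Appendix C, hides one parent among many nodes that are nearly always infected together, at a step where $v$ is likely to be infected anyway. Case (i) is the seeding of Netrapalli and Sanghavi (2012), and case (ii) realizes every value $q\le1/3$.

For fixed $\gamma$, Theorems 2 and 3 identify the minimax number of cascades in this range as
$$
\Theta\Bigl\{\frac{\log(n/\alpha)}{q\,\varepsilon^2}\Bigr\}.
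$$
They also show that the dependence $\gamma^{-2}$ is sharp up to the factor $\lambda^2=\log^2(1/\gamma)$, so that Assumption 1 cannot simply be dropped.

**Remark 2.** With rare uniform seeds, the quadratic dependence on $1/\varepsilon$ comes from the failure of correlation decay. Suppose that $\sigma\le\varepsilon/(8\lambda)$, and consider the cascades in which $u$ is a seed and $v$ is not. Then $T_v=1$ has probability at most $\sigma\lambda\le\varepsilon/8$ if $\theta_{uv}=0$, and at least $\varepsilon/2$ if $\theta_{uv}\ge\varepsilon$. By Chernoff's bound, $O\{\log(n/\alpha)/(\sigma\varepsilon)\}$ cascades separate the two cases for all pairs.

Under correlation decay, $\max_v\pi_v\le\sigma+(1-\gamma_0)\max_v\pi_v$, so these cascades infect $v$ only $O\{\log(n/\alpha)/(\gamma_0\varepsilon)\}$ times on average. For weights of order $1/d$, order $d\log n$ infections therefore suffice with correlation decay, whereas order $d^2\log n$ can be necessary without it.

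### 3.2 Other cascade models

The proof of Theorem 1 uses little about the process that generates the covariates. Consider any sequence of trials $(x_k,a_k,y_k)\in\{0,1\}^D\times\{0,1\}^2$ with $x_{k1}=1$, revealed in this order. The number $K$ of trials is bounded and may be random. Let $\mathcal F_k$ represent everything known just before $a_k$ is revealed, including $x_k$ and the event $\{K\ge k\}$.

Assume that
$$
{\rm pr}(y_k=1\mid\mathcal F_k,a_k)=f(\eta_k),\qquad\eta_k=\beta a_k+\xi^{\mathsf T}x_k, \tag{9}
$$
where $(\beta,\xi)$ has nonnegative entries with sum at most $\lambda$, and $\lambda\ge1$. The known link $f:[0,\lambda]\to[0,1]$ is twice continuously differentiable and satisfies
$$
f'>0,\qquad f(1-f)\le f'\le1,\qquad|f''|\le f'. \tag{10}
$$
We measure the information about $\beta$ by
$$
\mathcal I=\sum_k\iota_k,\qquad\iota_k=\min_{a\in\{0,1\}}{\rm pr}(a_k=a\mid\mathcal F_k)\,f'(\beta a+\xi^{\mathsf T}x_k).
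$$

**Proposition 1.** *Under (9) and (10), let $0<\rho\le1/(100\lambda)$ and $\ell\ge\log(3D)$. Compute $\hat\beta$, $I$ and $R$ as in (3)–(7). With probability at least $1-5e^{-\ell}$:*

*(i) $|\hat\beta-\beta|\le R$;*

*(ii) $R\le30\lambda\rho$ whenever $\mathcal I\ge21\ell/\rho^2$.*

*Voter and logistic cascades.* Condition (10) holds for the link in (1), for $f(\eta)=\eta$ with $\lambda=1$, and for $f(\eta)=1/(1+e^{c-\eta})$ with known $c$. Proposition 1 therefore also gives confidence intervals for the voter model and for the logistic cascades of Pouget-Abadie and Horel (2015) with nonnegative weights.

*Infections from outside the network.* Add to the argument of $f$ in (1) an unknown baseline hazard $h_v(t)\ge0$, and suppose that $\sum_th_v(t)+\sum_u\theta_{uv}\le\lambda$. Appending the $n$ indicators of the current step to $x_k$ restores (9), with $D\le2n$. Theorem 1 then holds with the same proof.

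## 4 Conclusions

The independent cascade model can be learned in polynomial time without correlation decay and without conditions on the Hessian of its likelihood. Restricting attention to the mistakes of an online classifier controls the confounding caused by large outbreaks, and gives a selection threshold that is valid for every network satisfying Assumption 1. For fixed $\gamma$, the number of cascades is optimal in the size of the network, the level, the strength of an edge and the probability of reaching it.

Some questions remain. The bounds differ by a factor $\log^2(1/\gamma)$ as $\gamma\to0$, the lower bound is proved for directed networks only, and the intervals require the bound $\lambda$ to be known.

## Appendix A. Proof of Proposition 1

Write
$$\zeta_k=y_k-f(\eta_k),\qquad g_k=\{f(\eta_k)-f(\hat\eta_k)\}(\eta_k-\hat\eta_k)\ge0,$$
and define the following sums over the mistakes:
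$$
J=\sum_k|r_k|w_k,\qquad J^*=\sum_k|r_k|f'(\eta_k),\qquad V=\sum_k|r_k|e_k^2,\qquad G=\sum_k|r_k|g_k.
$$
Set $L=\ell/\rho$ and $B=\rho J^*+L$. The first three lemmas are deterministic.

**Lemma 1.** $\|U_K\|_\infty\le L+\rho J/2$.

*Proof.* Let $\Phi_k=\sum_j\cosh(\rho U_{kj})$ and $s=\rho r_kw_k$. Since $x_{kj}\in\{0,1\}$, the addition formula for $\cosh$ gives
$$
\Phi_k\le\Phi_{k-1}\cosh s+\sinh s\,\sum_jx_{kj}\sinh(\rho U_{k-1,j}).
$$
If the last sum is positive, then $\hat a_k=1$ and $s\le0$. Otherwise $\hat a_k=0$ and $s\ge0$. The second term is nonpositive in both cases.

Using $\cosh s\le e^{s^2/2}$ and $w_k\le1$, we obtain $\Phi_K\le D\exp(\rho^2J/2)$. The result follows from $\Phi_K\ge\exp(\rho\|U_K\|_\infty)/2$ and $\log(2D)\le\ell$. ∎

**Lemma 2.** $\sum_k|r_k|e_k(\eta_k-\hat\eta_k)\le\lambda L+\rho\lambda V$.

*Proof.* Let $\Psi_k=1+\sum_j\exp(\rho S_{kj})$, so that $\Psi_0=D+2\le e^\ell$. Since $z_k$ is binary and $e^s\le1+s+s^2$ for $|s|\le1$,
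$$
\frac{\Psi_k}{\Psi_{k-1}}=1+\frac{\hat\eta_k}\lambda\{\exp(\rho|r_k|e_k)-1\}\le\exp\Bigl\{\frac{\hat\eta_k}\lambda|r_k|(\rho e_k+\rho^2e_k^2)\Bigr\}.
$$
On the other hand, $(\beta,\xi)$ is nonnegative with sum at most $\lambda$, so
$$
\log\Psi_K\ge\rho\max\bigl(0,\max_jS_{Kj}\bigr)\ge\frac\rho\lambda(\beta,\xi)^{\mathsf T}S_K=\frac\rho\lambda\sum_k|r_k|e_k\eta_k.
$$
Combine the two displays, multiply by $\lambda/\rho$, and use $\hat\eta_k\le\lambda$ in the quadratic term. ∎

**Lemma 3.** *For every $k$,*
$$
\{f(\eta_k)-f(\hat\eta_k)\}^2\le g_k,\qquad|f(\eta_k)-f(\hat\eta_k)-w_k(\eta_k-\hat\eta_k)|\le g_k,\qquad f'(\eta_k)\le3w_k+g_k.
$$

*Proof.* The first inequality follows from $0<f'\le1$. The second follows from $|f''|\le f'$ and the integral form $\int_{\hat\eta_k}^{\eta_k}f''(s)(\eta_k-s)\,{\rm d}s$ of the remainder.

For the third, $\log f'$ is $1$-Lipschitz, so $f'(\eta_k)\le3w_k$ when $|\eta_k-\hat\eta_k|\le1$. Otherwise $|f'(\eta_k)-w_k|\le|f(\eta_k)-f(\hat\eta_k)|\le g_k$. ∎

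We also need standard exponential bounds.

**Lemma 4.** *(a) Let $c_k$ be determined by $(\mathcal F_k,a_k)$, with $|c_k|\le|r_k|$. Then $\sum_kc_k\zeta_k\le B$ with probability at least $1-e^{-\ell}$.*

*(b) Let $H_k\in[0,1]$ be a finite adapted sequence, with conditional means $\bar H_k$ given the past. Each of the inequalities*
$$
\sum_kH_k\ge0.63\sum_k\bar H_k-\ell,\qquad\sum_kH_k\le1.72\sum_k\bar H_k+\ell
$$
*holds with probability at least $1-e^{-\ell}$.*

*Proof.* Set all increments to zero after the last trial. Given $(\mathcal F_k,a_k)$, the variable $\zeta_k$ is centred and bounded by one, with variance at most $f'(\eta_k)$ by (10). Hence
$$E\{\exp(\rho c_k\zeta_k)\mid\mathcal F_k,a_k\}\le\exp\{\rho^2|r_k|f'(\eta_k)\}.$$
It follows that $E\exp(\rho\sum_kc_k\zeta_k-\rho^2J^*)\le1$, and Markov's inequality gives (a).

For (b), convexity gives $\exp(\pm H_k)\le1+(e^{\pm1}-1)H_k$. Therefore $E\exp\{\pm\sum_kH_k-(e^{\pm1}-1)\sum_k\bar H_k\}\le1$. Apply Markov's inequality, with $1-e^{-1}>0.63$ and $e-1<1.72$. ∎

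*Part (i).* Apply Lemma 4(a) to the four sequences
$$
r_k,\qquad-r_k,\qquad|r_k|\{1-2f(\hat\eta_k)\},\qquad|r_k|(\hat\eta_k-\eta_k)/\lambda,
$$
and work on the event, of probability at least $1-4e^{-\ell}$, on which all four bounds hold.

We first bound the prediction error $G$. Since $y_k$ is binary,
$$
e_k^2=\zeta_k\{1-2f(\hat\eta_k)\}+f(\eta_k)\{1-f(\eta_k)\}+\{f(\eta_k)-f(\hat\eta_k)\}^2.
$$
The third sequence, (10) and Lemma 3 thus give $V\le B+J^*+G$. Moreover $g_k=(e_k-\zeta_k)(\eta_k-\hat\eta_k)$, so Lemma 2 and the fourth sequence give
$$
G\le\lambda L+\rho\lambda(B+J^*+G)+\lambda B=2\lambda B+\rho\lambda B+\rho\lambda G.
$$
As $\rho\lambda\le1/100$ and $\lambda\ge1$, we conclude that
$$
G\le3\lambda B. \tag{11}
$$

Next we express the bounds in terms of the observed quantity $I$. The first coordinate of $x_k$ is constant, so $U_{K1}=\sum_kr_kw_k=2I-J$. Lemma 1 gives $J\le2I+L+\rho J/2$, whence
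$$
J\le1.01(2I+L),\qquad\|U_K\|_\infty\le1.01(\rho I+L). \tag{12}
$$
By Lemma 3 and (11), $J^*\le3J+G\le3J+0.03J^*+3\lambda L$. Together with (12), this yields
$$
J^*\le6.3(I+\lambda L),\qquad B\le6.3\rho I+1.1L. \tag{13}
$$

There is nothing to prove if $I=0$. Otherwise, since $\sum_kr_kw_ka_k=I$, we have $\sum_kr_kw_k\eta_k=\beta I+\xi^{\mathsf T}U_K$. Substituting $e_k=f(\eta_k)-f(\hat\eta_k)+\zeta_k$ into (6) gives
$$
I(\hat\beta-\beta)=\xi^{\mathsf T}U_K+\sum_kr_k\{f(\eta_k)-f(\hat\eta_k)-w_k(\eta_k-\hat\eta_k)\}+\sum_kr_k\zeta_k.
$$
In absolute value, the three terms are at most $\lambda\|U_K\|_\infty$, $G$ and $B$. By (11)–(13),
$$
I|\hat\beta-\beta|\le1.01\lambda(\rho I+L)+4\lambda(6.3\rho I+1.1L)\le\lambda(27\rho I+6L)=IR.
$$

*Part (ii).* The guess $\hat a_k$ is determined by $\mathcal F_k$. A mistake occurs exactly when $a_k=1-\hat a_k$, so
$$
E\{|r_k|f'(\eta_k)\mid\mathcal F_k\}={\rm pr}(a_k=1-\hat a_k\mid\mathcal F_k)\,f'\{\beta(1-\hat a_k)+\xi^{\mathsf T}x_k\}\ge\iota_k.
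$$
By Lemma 4(b), $J^*\ge0.63\,\mathcal I-\ell$ outside a further event of probability at most $e^{-\ell}$. Then (13) gives $I\ge\mathcal I/10-2\lambda L$, where $\lambda L\le\ell/(100\rho^2)$. If $\mathcal I\ge21\ell/\rho^2$, it follows that $I\ge2\ell/\rho^2$, and so $R\le\lambda(27\rho+3\rho)$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### Proof of Theorem 1

Fix $(u,v)$. Reveal the cascades one after another, each starting with its censoring time. Within each step, reveal first the status of $v$, then that of the nodes other than $u$ and $v$, and last that of $u$.

Whether a step is a trial, and the value of $x_k$, are then known before $a_k$. The next variable revealed after $a_k$ is $y_k$. By (1), condition (9) holds with $\beta=\theta_{uv}$ and $\xi=(0,\{\theta_{jv}\}_{j\ne u,v})$. The link satisfies (10), because $f'=1-f=|f''|$. Proposition 1(i) therefore gives part (i) for this pair.

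For part (ii), let $\mu_k={\rm pr}(a_k=1\mid\mathcal F_k)$. At a step $t\ge1$, the infections are independent given the earlier steps, so
$$
1-\mu_k=\exp\Bigl\{-\sum_j\theta_{ju}X_j(t-1)\Bigr\}\ge\gamma.
$$
Under diffuse seeding, $1-\mu_k\ge1/2\ge\gamma$ also holds at $t=0$.

Let $H_k=a_k(1-y_k)$ for the trials with $t\ge t_0$, and $H_k=0$ for the others, so that $\sum_kH_k=N_{uv}$. For $t\ge t_0$,
$$
\bar H_k=E(H_k\mid\mathcal F_k)=\mu_k\exp(-\beta-\xi^{\mathsf T}x_k),\qquad\iota_k=\min\bigl\{\bar H_k,\ (1-\mu_k)\exp(-\xi^{\mathsf T}x_k)\bigr\}\ge\gamma\bar H_k.
$$
By Lemma 4(b), $N_{uv}\le1.72\,\mathcal I/\gamma+\ell$ with probability at least $1-e^{-\ell}$. On this event, $N_{uv}\ge40\ell/(\gamma\rho^2)$ implies
$$\mathcal I\ge39\ell/(1.72\rho^2)\ge21\ell/\rho^2,$$
and Proposition 1(ii) applies. Over all pairs, the failure probability is at most $6n^2e^{-\ell}=6\alpha/7$. ∎

### Proof of Theorem 2

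The event defining $q_{uv}$ in (2) depends only on the seeds and on the edges not incident to $v$. Independently of it, all edges into $v$ are closed with probability at least $\gamma$. When both events occur, $T_v=\infty$ and $t_0\le T_u=T_u^{-v}<n$, so the cascade contributes to $N_{uv}$.

By Lemma 4(b), $N_{uv}\ge0.63\gamma mq_{uv}-\ell$ for all pairs with probability at least $1-\alpha/7$. Condition (8) reads $\gamma^2mq_{uv}\ge70\ell/\rho^2$, and therefore implies $N_{uv}\ge40\ell/(\gamma\rho^2)$.

On the event of Theorem 1, we then have $|\hat\theta_{uv}-\theta_{uv}|\le R_{uv}\le30\lambda\rho=0.3\,\varepsilon$. If $\theta_{uv}\ge\varepsilon$, this gives $\hat\theta_{uv}\ge0.7\,\varepsilon>R_{uv}$. ∎

## Appendix C. Proof of Theorem 3

### The networks

Let $M=\lceil n^{1/4}\rceil$. The hypotheses give $\log n\ge24$ and $d\le\lambda/\varepsilon\le(\gamma^2\varepsilon)^{-1}\le n^{1/4}$, so that $d+M\le3n^{1/4}\le n/2$. Choose the integer $b$ with $n/8<2^b\le n/4$. For $j=1,\dots,M$, network $j$ consists of the following edges.

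- A complete binary tree of depth $b$ is directed towards its root $h$, with transmission probability $3/4$ on each edge.
- The root points to $d-1+M$ further nodes, called its children, with transmission probability $1-\gamma$.
- Among these children, $d-1$ are *fixed parents* of $v$ and the others are *candidates* $u_1,\dots,u_M$. The fixed parents and $u_j$ point to $v$ with weight $\varepsilon$.

The remaining nodes are isolated. The nonzero total incoming weights are $2\log4<3$, $\lambda$ and $d\varepsilon\le\lambda$, so Assumption 1 holds. By symmetry among the children, $q$ and $\pi_v$ depend neither on the network nor on the parent.

Let $Q={\rm pr}(T_h<\infty)$, and let $A$ be the event that some child of $h$ is a seed. We claim that
$$
2\varepsilon\,{\rm pr}(A)\le36\,Q\gamma^2\varepsilon^2. \tag{14}
$$
In case (ii), ${\rm pr}(A)=0$. In case (i), let $W$ be the number of leaves joined to $h$ by an open path. Then $\sigma W\le1$ and $EW=(3/2)^b\ge(n/8)^{1/2}$, so
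$$
Q\ge E\{1-(1-\sigma)^W\}\ge\sigma EW/2\ge\sigma n^{1/2}/6.
$$
Hence ${\rm pr}(A)\le3n^{1/4}\sigma\le18Qn^{-1/4}\le18Q\gamma^2\varepsilon$, which proves (14).

Let $Z\sim{\rm Bin}(d-1,1-\gamma)$ be the number of open edges from $h$ to the fixed parents. Using $(d-1)\varepsilon\ge\lambda-2$, $e^\varepsilon-1\le2\varepsilon$ and $2\gamma\lambda\le6e^{-3}$, we get
$$
Ee^{-\varepsilon Z}=e^{-\varepsilon(d-1)}\{1+\gamma(e^\varepsilon-1)\}^{d-1}\le\gamma e^{2+2\gamma\lambda}\le10\gamma\le1/2. \tag{15}
$$
Thus $\pi_v\ge Q(1-Ee^{-\varepsilon Z})\ge Q/2$. Also $q\ge(1-1/n)(1-\gamma)Q\ge Q/2$, and $q=(1-\gamma)Q$ in case (ii). It suffices to prove that
$$
mQ\ge\frac{\log(n/\alpha)}{1536\,\gamma^2\varepsilon^2}. \tag{16}
$$

### Divergence from a reference law

Let $P_j$ be the law of one cascade in network $j$. Since $v$ has no outgoing edge, the infection times of the other nodes have the same law for all $j$.

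Define a reference law $P_0$ by keeping this law, the seeding of $v$ and the hazard due to its fixed parents. In place of a candidate, $v$ receives an additional hazard $\varepsilon$ at step $T_h+2$ if $h$ is infected, and an additional hazard $\varepsilon$ at step $1$ if $A$ occurs. We bound the Kullback–Leibler divergence of $P_j$ from $P_0$ conditionally on the infection times of the nodes other than $v$.

On $A$, the candidate $u_j$ can be infected only at step $0$ or $T_h+1$. The hazard of $v$ under $P_0$ is therefore at least that under $P_j$ at every step, with total excess at most $2\varepsilon$. The conditional likelihood ratio is at most $e^{2\varepsilon}$, and the divergence is at most $2\varepsilon$.

Outside $A$, the two conditional laws agree unless $h$ is infected and the edge $(h,u_j)$ is closed. This case has probability at most $Q\gamma$ and is independent of $Z$. If $v$ is not a seed, it then faces a single hazard, equal to $\varepsilon Z$ under $P_j$ and to $\varepsilon(Z+1)$ under $P_0$. The divergence between these Bernoulli laws is at most their $\chi^2$ divergence,
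$$
\frac{(e^\varepsilon-1)^2}{e^{\varepsilon(Z+1)}-1}\le3\varepsilon^2e^{-\varepsilon Z}\Bigl\{1+\frac1{\varepsilon(Z+1)}\Bigr\}, \tag{17}
$$
where we used $1/(e^s-1)\le e^{-s}(1+1/s)$.

Tilting the law of $Z$ by $e^{-\varepsilon Z}$ gives a ${\rm Bin}(d-1,p')$ law, with
$$p'=\frac{(1-\gamma)e^{-\varepsilon}}{\gamma+(1-\gamma)e^{-\varepsilon}}\ge\frac12.$$
Under the tilted law, $1/(Z+1)$ has mean at most $1/(dp')\le2/d$. Since $d\varepsilon\ge2$, inequality (15) shows that the right-hand side of (17) has mean at most $60\gamma\varepsilon^2$. With (14), we obtain
$$
{\rm KL}(P_j\,\|\,P_0)\le60Q\gamma^2\varepsilon^2+2\varepsilon\,{\rm pr}(A)\le96\,Q\gamma^2\varepsilon^2=:\kappa,\qquad\kappa<1/4.
$$

### Reduction to testing

We use standard inequalities between divergences (Tsybakov, 2009, Chapter 2). Under $P_0^{\otimes m}$, some network $j$ has its parent set returned with probability at most $1/M$. Under $P_j^{\otimes m}$, that set is returned with probability at least $3/4$. The data-processing inequality gives
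$$
m\kappa\ge\tfrac34\log M-\log2\ge\tfrac18\log(4n), \tag{18}
$$
where the last step uses $\log n\ge24$.

The squared Hellinger distance $\int({\rm d}P^{1/2}-{\rm d}P'^{1/2})^2$ is at most ${\rm KL}(P\,\|\,P')$. By the triangle inequality through $P_0$, the Hellinger affinity of $P_1$ and $P_2$ is at least $1-2\kappa\ge e^{-4\kappa}$. Affinities multiply over independent cascades, and the two error probabilities of any test sum to at least half the squared affinity. Hence $2\alpha\ge e^{-8m\kappa}/2$, that is,
$$
m\kappa\ge\tfrac18\log\{1/(4\alpha)\}. \tag{19}
$$
Adding (18) and (19) gives $m\kappa\ge\log(n/\alpha)/16$, which is (16). ∎
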